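# GAUSS–SEIDEL–NEWTON METHODS FOR REDUCIBLE NONLINEAR SYSTEMS WITH DISCONTINUOUS COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, Martínez, and Zhang [*SIAM J. Optim.*, 4 (1994), pp. 358–382] proved that two Gauss–Seidel–Newton methods with $q$ stationary inner steps converge locally with order $q+1$ on block lower triangular systems. They require the coupling of each block to the earlier ones to be Lipschitz at the solution. This paper shows that the same methods can keep that order when the coupling is discontinuous on a set of positive measure. The diagonal Jacobian blocks are assumed to be uniformly invertible and Lipschitz in their own variables. The Lipschitz constant of the coupling is replaced by a function $g$ for which only $\log\log g$ need be integrable, which admits coupling through arbitrary functions of bounded variation. If the oscillation of the coupling is below an explicit bound, then the convergence has Q-order $q+1$ for every starting point in a fixed region and almost every solution in that region. Without this bound, the same holds for almost every starting point and a set of solutions having density one at that point. The double logarithm is sharp: under any integrability condition of smaller order, convergence can fail for almost every starting point and solution. Hölder versions of the results, which admit fractional Sobolev coupling of any positive order, give R-order $q+1$.

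**Key words.** block triangular systems, Gauss–Seidel–Newton method, order of convergence, discontinuous equations, bounded variation

**AMS subject classifications.** 65H10, 26B30, 46E35

## 1. Introduction.

Our subject is the system of equations

$$F(x)=b, \tag{1.1}$$

where $x,b\in R^n$ and $F$ is block lower triangular. This means that the equations and unknowns fall into $m$ groups, and the $i$th group of equations involves only the first $i$ groups of unknowns. We will call its dependence on the first $i-1$ groups the *coupling*.

A Gauss–Seidel–Newton method visits the blocks in order. At each one it factors a diagonal block of the Jacobian and takes $q$ steps with that factorization. Dennis, Martínez, and Zhang [6, Theorem 5.3] proved that the sweeps converge locally with order $q+1$. They do not need the coupling to be differentiable, but they do need it to be Lipschitz at the solution. One unit of a model often drives the next through a switch, a table, or a fractional power, so it is natural to ask how much of this hypothesis the order depends on.

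We will see that very little of it is needed, provided that the diagonal blocks remain uniformly invertible and Lipschitz in their own variables. We let the Lipschitz constant of the coupling be a function $g$ of position, and we ask only that $\log\log g$ be integrable. Such a coupling can be discontinuous at most points. If its oscillation is small enough to keep the iterates in the region where the diagonal blocks are nearly linear, then the error estimates of [6] hold for almost every solution. If the oscillation is arbitrary, they hold for a set of solutions of density one at almost every starting point. We also show that the double logarithm cannot be replaced by a function of smaller order.

There are two limitations. The first is that, when the coupling is discontinuous, we must let $b$ vary and discard some of its values. Section 5 shows that exceptional cases cannot be avoided. The second concerns Hölder coupling, which we treat at the same time. There the estimates hold in a distance adapted to the Hölder exponent, and what follows in an ordinary norm is R-order $q+1$. Our first theorem, which has no exceptional set, is of this kind and contains the theorem of [6].

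## 2. Newton's method without smoothness.

For a single smooth block, the order $q+1$ of Newton's method with a reused Jacobian is classical (see Shamanskii [16] and Ortega and Rheinboldt [14], whose definitions of Q-order and R-order we use). For reducible systems, the closest result we know is that of [6]. Krejić and Martínez [12] later gave a globally convergent inexact method for such systems.

The usual approach to a nonsmooth equation is the generalized Newton method of Kummer [13] and Qi and Sun [15]. Gfrerer and Outrata [8] extend it to set-valued mappings, and Alphonse, Dvurechensky, and Sirotenko [1] study the reuse of generalized Hessians in optimization. These methods work with a generalized derivative of the whole mapping, and their fast convergence rests on a semismoothness condition at the solution. The methods studied here use no derivative of the coupling, and we assume no such condition.

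Our point of view is borrowed from the theory of differential equations with Sobolev or BV vector fields, due to DiPerna and Lions [7] and Ambrosio [2]. In the treatment of Crippa and De Lellis [5], the Lipschitz constant is replaced by a maximal function. This function is then controlled along almost every trajectory because the flow does not concentrate volume. Ciampa et al. [4] analyze time-stepping schemes in that setting. The two-point inequality that we assume is of the type introduced by Hajłasz [9].

Two things must be proved to make this idea work for (1.1). One is that the map from the solution to the $k$th iterate does not concentrate volume, although it need not be continuous. This is where triangularity is used. The other is that large values of $g$ along the iteration do not spoil the constant in the order estimate. We will show that a given point can spoil it in at most one sweep, over a whole family of right-hand sides.

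The methods are recalled in §3, and the results are stated in §4. Section 5 gives examples that mark their limits, and §6 is a summary. The theorems are proved in the Appendix.

## 3. The Gauss–Seidel–Newton methods.

Let $m\ge2$ and $n=n_1+\cdots+n_m$. Let $\Omega=\Omega_1\times\cdots\times\Omega_m$, where $\Omega_i\subset R^{n_i}$ is bounded, open, and convex. A bar denotes an initial segment, so that $\bar x_i=(x_1,\dots,x_i)$ and $\bar\Omega_i=\Omega_1\times\cdots\times\Omega_i$. The system is

$$F_i(\bar x_i)=b_i,\qquad F_i:\bar\Omega_i\to R^{n_i},\qquad i=1,\dots,m.$$

When $i$ is understood, we write $F_i(u,v)$ with $u=\bar x_{i-1}$ and $v=x_i$. For $i=1$ the argument $u$ is absent. We assume that $F_i(u,\cdot)$ is differentiable and denote its Jacobian by $J_i(u,\cdot)$.

Fix $q\ge1$. Sweep $k$ computes, for $i=1,\dots,m$ in turn,

$$x_i^{k(\nu+1)}=x_i^{k(\nu)}-(B_i^k)^{-1}\big(F_i(\bar x_{i-1}^{k+1},x_i^{k(\nu)})-b_i\big),\qquad \nu=0,\dots,q-1, \tag{3.1}$$

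with $x_i^{k(0)}=x_i^k$ and $x_i^{k+1}=x_i^{k(q)}$. The two methods of [6] are given by

$$B_i^k=J_i(\bar x_{i-1}^{k+1},x_i^k)\qquad\text{and}\qquad B_i^k=J_i(\bar x_{i-1}^{k},x_i^k). \tag{3.2}$$

The second allows all the factorizations in a sweep to be done concurrently. Everything below applies to both.

We will label right-hand sides by solutions. The *run* $(x^0,x^*)$ is the iteration (3.1) started at $x^0$ with $b=F(x^*)$. The method is of course given only $b$.

## 4. Convergence results.

We use $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mu$ for Lebesgue measure. Fix $0<\theta\le1$ and define

$$\|\bar x_1\|_\theta=|x_1|,\qquad \|\bar x_i\|_\theta=|x_i|+\|\bar x_{i-1}\|_\theta^{\,\theta}. \tag{4.1}$$

Then $\|x-x'\|_\theta$ is a metric. If $\|x\|_\theta\le1$, then $|x_i|\le\|\bar x_i\|_\theta\le\|x\|_\theta$ for every $i$.

We say that a run *has order $q+1$ with constant $c$* if it is well defined, converges to $x^*$, and satisfies

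$$|x_i^{k(\nu)}-x_i^*|\le c\|\bar x_i^k-\bar x_i^*\|_\theta^{\nu+1},\qquad
\|\bar x_i^{k+1}-\bar x_i^*\|_\theta\le c\|\bar x_i^k-\bar x_i^*\|_\theta^{q+1} \tag{4.2}$$

for all $k\ge0$, $1\le i\le m$, and $0\le\nu\le q$. For $\theta=1$, (4.1) is a norm and (4.2) is the conclusion of Theorem 5.3 in [6], so the Q-order is at least $q+1$. For every $\theta$, it implies R-order at least $q+1$ in any norm.

Throughout, $\Gamma\ge1$ and $L\ge1$ are constants, and we assume that

$$|J_i(u,v)^{-1}|\le\Gamma\quad\text{on }\bar\Omega_i,\qquad i=1,\dots,m. \tag{4.3}$$

THEOREM 4.1. *Let $x^*\in\Omega$, and write $(u^*,v^*)=\bar x_i^*$. Suppose that for some $\alpha$, all $i$, and all $(u,v)\in\bar\Omega_i$,*

$$\begin{aligned}|J_i(u,v)-J_i(u^*,v^*)|&\le L|v-v^*|+\alpha\|u-u^*\|_\theta^\theta,\\ |F_i(u,v)-F_i(u^*,v)|&\le\alpha\|u-u^*\|_\theta^\theta.\end{aligned} \tag{4.4}$$

*Then there exist $\epsilon,c>0$ such that every run $(x^0,x^*)$ with $\|x^0-x^*\|_\theta\le\epsilon$ has order $q+1$ with constant $c$.*

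*Proof.* See the Appendix.

The case $\theta=1$ is the theorem of [6], and the proof adapts theirs. We now turn to couplings for which (4.4) can fail for every $\theta$. Since $x^*$ will vary, we impose the diagonal Lipschitz condition everywhere instead of at one point:

$$F\text{ is Borel measurable},\qquad |J_i(u,v)-J_i(u,v')|\le L|v-v'|\quad\text{for all }i,u,v,v'. \tag{4.5}$$

This requires no continuity in $u$. For $i\ge2$, we measure the coupling by

$$\Delta_i(u,u')=\sup_{v\in\Omega_i}\max\big\{|F_i(u,v)-F_i(u',v)|,\ |J_i(u,v)-J_i(u',v)|\big\}.$$

The function $\Delta_i$ is Borel and obeys the triangle inequality. Our main hypothesis is that there are Borel functions $g_i:\bar\Omega_{i-1}\to[16,\infty]$, $i=2,\dots,m$, such that

$$\Delta_i(u,u')\le\max\{g_i(u),g_i(u')\}\,\|u-u'\|_\theta^\theta\qquad\text{for all }u\ne u', \tag{4.6}$$

$$\int_{\bar\Omega_{i-1}}\log\log g_i\,d\mu<\infty. \tag{4.7}$$

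The number 16 serves only to make $\log\log g_i\ge1$.

LEMMA 4.2. *For $i\ge2$, let $F_i(u,v)=H_i(\varphi_i(u),v)$, where $H_i$ and its Jacobian with respect to $v$ are Lipschitz in the first argument, uniformly in $v$. Let $\varphi_i$ be a vector-valued Borel function on $R^d$, $d=n_1+\cdots+n_{i-1}$. If each $\varphi_i$ is in $BV(R^d)$, then (4.6) and (4.7) hold with $\theta=1$. If each is in $W^{\theta,1}(R^d)$, $0<\theta<1$, then they hold with that $\theta$.*

*Proof.* In both cases we have, for $u,u'$ outside a null set,

$$|\varphi_i(u)-\varphi_i(u')|\le C|u-u'|^\theta(\gamma(u)+\gamma(u')),\qquad \mu\{\gamma>t\}\le C/t.$$

For $BV$ this is the standard estimate in which $\gamma$ is the Hardy–Littlewood maximal function of the measure $|D\varphi_i|$ (see [5, Appendix A]). For $W^{\theta,1}$, take the integrable function

$$\gamma(u)=\int|\varphi_i(u)-\varphi_i(w)|\,|u-w|^{-d-\theta}\,dw,$$

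and average $|\varphi_i(u)-\varphi_i(w)|+|\varphi_i(w)-\varphi_i(u')|$ over the ball $|w-u|\le|u-u'|$.

On bounded sets, $|u-u'|\le C\|u-u'\|_\theta$. So we may take $g_i=16+C'\gamma$, with $g_i=\infty$ on a Borel null set. The bound on $\mu\{\gamma>t\}$ gives (4.7). □

For the next theorem we assume that a jump in the coupling cannot throw the iteration far away. Let $\hat x\in\Omega$ and $\epsilon_1,\dots,\epsilon_m>0$. Let $V_i$ be the closed ball of radius $\epsilon_i/2$, and $W_i$ the open ball of radius $2\epsilon_i$, both centered at $\hat x_i$. Let $V$ and $W$ be their products. The assumption is

$$W\subset\Omega,\qquad \epsilon_i\le\frac1{30\Gamma L},\qquad \Delta_i(u,u')\le\frac{\epsilon_i}{2\Gamma}\quad\text{for }u,u'\in\bar W_{i-1}. \tag{4.8}$$

If the couplings are continuous at the single point $\hat x$, as measured by the $\Delta_i$, then (4.8) can be arranged by choosing $\epsilon_m,\dots,\epsilon_1$ in that order.

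THEOREM 4.3. *Assume (4.5) and (4.8), and let $x^0$ be any point of $V$.*

(a) *For every $x^*\in V$ the run $(x^0,x^*)$ is well defined, and $\int_V|x^k-x^*|\,d\mu(x^*)\to0$.*

(b) *If (4.6) and (4.7) also hold, then for almost every $x^*\in V$ the run has order $q+1$ with some finite constant.*

*Proof.* See the Appendix.

*Remark.* The iterates are Borel functions of $(x^0,x^*)$. So (b) and Fubini's theorem show that, for almost every $x^*\in V$, the order is $q+1$ from almost every $x^0\in V$. Also, each $F_i(u,\cdot)$ is bi-Lipschitz on $V_i$, by (4.3), (4.5), and (4.8). Hence $F$ is injective on $V$, and Fubini's theorem, applied block by block, shows that a Borel subset of $V$ is null exactly when its image is. Thus "almost every $x^*\in V$" can be read as "almost every $b\in F(V)$."

The next theorem allows jumps of any size, and even unbounded coupling.

THEOREM 4.4. *Assume (4.5), (4.6), and (4.7). For almost every $x^0\in\Omega$ there exists $c$ such that, with $U_r=\{x:\|x-x^0\|_\theta\le r\}$,*

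$$\lim_{r\to0}\frac{\mu\{x^*\in U_r:\ \text{the run }(x^0,x^*)\text{ has order }q+1\text{ with constant }c\}}{\mu(U_r)}=1.$$

*Proof.* See the Appendix.

Finally, (4.7) is the weakest condition of its form. Below it we can lose convergence itself, even with two scalar equations.

THEOREM 4.5. *Let $\Phi:[16,\infty)\to[0,\infty)$ be nondecreasing, with*

$$\liminf_{t\to\infty}\frac{\Phi(t)}{\log\log t}=0.$$

*There is a system with $m=n=2$ that satisfies (4.3), (4.5), (4.8), and (4.6) for every $\theta\in(0,1]$, with $g_2$ finite almost everywhere and $\int\Phi(g_2)\,d\mu<\infty$, and that has the following property. For every $q$ and almost every $(x^0,x^*)\in V\times V$, the run does not converge to $x^*$, which is the only solution.*

*Proof.* See the Appendix.

## 5. Examples.

Our examples are analytic rather than numerical. They are built on the system

$$F_1(x_1)=x_1+\tfrac12x_1^2,\qquad F_2(x_1,x_2)=x_2+\tfrac1{240}\varphi(x_1) \tag{5.1}$$

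on $\Omega=(-\frac12,\frac12)^2$, where $\varphi$ is Borel and $0\le\varphi\le1$. Conditions (4.3), (4.5), and (4.8) hold with $\Gamma=2$, $L=1$, $\hat x=0$, and $\epsilon_1=\epsilon_2=1/60$. The two choices in (3.2) coincide.

Let $x^0,x^*\in V$ and $h_k=x_1^k-x_1^*$. An inner step of sweep $k$ changes an error $e$ in the first block to $e(h_k-e/2)/(1+x_1^k)$. For $|e|\le|h_k|$, the modulus of this number lies between $|h_k||e|/3$ and $3|h_k||e|$. Therefore $|h_{k+1}|\le|h_k|/20$ and

$$(|h_0|/3)^{(q+1)^k}\le|h_k|\le(3|h_0|)^{(q+1)^k}. \tag{5.2}$$

The second equation is solved exactly in one step, so

$$x_2^k-x_2^*=\tfrac1{240}\big(\varphi(x_1^*)-\varphi(x_1^k)\big),\qquad k\ge1. \tag{5.3}$$

First take $x^*=0$ and $\varphi(t)=|t|^\theta$ with $\theta<1$. From $x^0=(h_0,0)$, one sweep gives an error of exact order $|h_0|^{\theta(q+1)}$. So (4.1) cannot be replaced by a norm in Theorem 4.1.

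Next take $x^*=0$ and $\varphi(t)=\exp(-|\log|t||^{\gamma})$, with $0<\gamma<1$ and $\varphi(0)=0$. By (5.2) and (5.3), the R-order is $(q+1)^\gamma$ whenever $h_0\ne0$. So continuity of the coupling does not by itself preserve the order.

For the last example, let $x_1\in(-\frac12,\frac12)^2$, and let $F_1$ act on each coordinate as in (5.1). Let $G$ be a dense union of open discs whose radii have a small sum, and let $\varphi$ be its indicator function. Then $\varphi\in BV$, and $\varphi$ is discontinuous at every point outside $G$. Those points fill as large a fraction of $V_1$ as we please.

Fix $x^*\in V$ with $x_1^*\notin G$. Each coordinate of $x_1^k$ is a rational function of the same coordinate of $x_1^0$, and it is nonconstant by (5.2). Hence $\{x^0:x_1^k\in G\}$ is open and dense in $V$. By Baire's theorem and (5.3), there is a dense $G_\delta$ set of starting points for which $x_2^k-x_2^*=-1/240$ for all $k\ge1$. So no open set of starting points converges to $x^*$, and no local convergence theorem of the usual kind can apply. Nevertheless, by Lemma 4.2 and Theorem 4.3, for almost every such $x^*$ the method converges with Q-order $q+1$ from almost every starting point in $V$.

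## 6. Summary and future research.

When the diagonal blocks are regular, the order of the Gauss–Seidel–Newton methods depends very little on the smoothness of the coupling. Under the oscillation bound (4.8), measurability alone gives convergence in the mean. A variable Lipschitz constant with integrable double logarithm gives the full order almost everywhere, and no integrability condition of smaller order guarantees even convergence almost everywhere.

Two questions remain open. Theorem 4.4 fixes the starting point and varies the solution, and we do not know whether (4.7) suffices for the density statement with these roles exchanged when (4.8) fails. It would also be useful to know whether secant approximations of the diagonal blocks preserve the volume estimate of Lemma A3, on which our proofs depend.

## A. Proofs of the convergence results.

We drop the subscript $\theta$ from (4.1). Write $e_i^{k(\nu)}=x_i^{k(\nu)}-x_i^*$, and define $e_i^k$, $\bar e_i^k$, and $e^k$ similarly. When working in block $i$, put $u^k=\bar x_{i-1}^k$, $u^*=\bar x_{i-1}^*$, and $z=x_i^*$.

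Let $a_1^k=0$. For $i\ge2$, let $a_i^k=\alpha\|u^k-u^*\|^\theta$ in the setting of Theorem 4.1, and let $a_i^k=\Delta_i(u^k,u^*)$ otherwise. Put $\hat a_i^k=\max\{a_i^k,a_i^{k+1}\}$. In either setting,

$$|B_i^k-J_i(u^*,z)|\le L|e_i^k|+\hat a_i^k,$$

$$|F_i(u^{k+1},z+e)-F_i(u^*,z)-J_i(u^*,z)e|\le L|e|^2+a_i^{k+1}.$$

So, as in [6, (5.11)], every step that is defined satisfies

$$|e_i^{k(\nu+1)}|\le\Gamma\big(L|e_i^k|+L|e_i^{k(\nu)}|+\hat a_i^k\big)|e_i^{k(\nu)}|+\Gamma a_i^{k+1}. \tag{A.1}$$

We set $N=4^{mq}$ and $p=4N/\theta$, and make no attempt to keep these small.

LEMMA A1. *Let $K\ge5\Gamma L$, $j\le m$, and $\|e^k\|\le1$. Suppose that $a_i^l\le K\|\bar e_{i-1}^l\|^\theta$ for $l=k,k+1$ and $2\le i\le j$. Then, as long as the steps are defined, (4.2) holds in sweep $k$ for $i\le j$ with $c=K^N$.*

*Proof.* Let $t_i=\|\bar e_i^k\|$, so that $t_{i-1}^\theta\le t_i\le1$. We follow the order of the computation. Suppose that the inequalities in (4.2) for the quantities computed so far hold with a constant $P\ge K$. At the start we can take $P=K$, since $|e_i^{k(0)}|\le t_i$.

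If the next step is step $\nu\le q-1$ of block $i$, then

$$a_i^{k+1}\le K(Pt_{i-1}^{q+1})^\theta\le P^2t_i^{q+1},\qquad \hat a_i^k\le P^2t_i .$$

By (A.1), $|e_i^{k(\nu+1)}|\le4\Gamma LP^3t_i^{\nu+2}$. If $\nu+1=q$, we also get

$$\|\bar e_i^{k+1}\|\le(4\Gamma LP^3+P)t_i^{q+1}.$$

Thus the inequalities hold after the step with constant $P^4$. There are at most $mq$ steps. □

*Proof of Theorem 4.1.* Let $c=\max\{5\Gamma L,\alpha\}^N$. Choose $\epsilon\le1/(2c)$ so that the closed ball of radius $\epsilon$ about each $x_i^*$ lies in $\Omega_i$. If $\|e^k\|\le\epsilon$, then by Lemma A1 each step of sweep $k$ produces an error of at most $c\epsilon^2\le\epsilon$, so the next step is defined. The lemma then gives (4.2) and $\|e^{k+1}\|\le\|e^k\|/2$. The theorem follows by induction on $k$. □

The next lemma compares two runs with the same starting point. Primes refer to the second run.

LEMMA A2. *Assume (4.5) and (4.8), and let $x^0\in V$. For every $x^*\in V$ the run is well defined, $|e_i^{k(\nu)}|\le\epsilon_i$, and*

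$$|e_i^{k+1}|\le2\Gamma L|e_i^k|^2+2\Gamma\hat a_i^k. \tag{A.2}$$

*For two solutions in $V$ and $k\ge1$,*

$$|e_i^k-e_i'^{\,k}|\le\tfrac12|z-z'|+6\Gamma\eta, \tag{A.3}$$

*where $\eta=0$ if $i=1$, and otherwise $\eta$ is the largest of $\Delta_i(u^*,u'^*)$ and $\Delta_i(u^l,u'^{\,l})$, $1\le l\le k$.*

*Proof.* Initially $|e_i^0|\le\epsilon_i$. While the errors obey these bounds, the iterates lie in $W$, and (A.1) and (4.8) give

$$|e_i^{k(\nu+1)}|\le\tfrac12|e_i^{k(\nu)}|+\Gamma\hat a_i^k\le\epsilon_i .$$

So the bounds persist. By (A.1), $|e_i^{k(1)}|$ is at most the right side of (A.2), and the last display shows that later inner steps preserve this bound.

To prove (A.3), put $\delta=|z-z'|$, $d=\delta+6\Gamma\eta$, and $\epsilon=\epsilon_i$. The initial errors in block $i$ differ by $\delta\le d$. Suppose that all corresponding errors in block $i$ so far differ by at most $d$, and consider the next inner step in one of the sweeps $0,\dots,k-1$. Write it as

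$$e_+=e-B^{-1}f,\qquad f=F_i(u,v)-F_i(u^*,z),\qquad v=z+e.$$

Let $P$ be the average of $J_i(u,\cdot)$ over the segment from $v'$ to $v$. Let $Q$ be the average of $J_i(u^*,\cdot)$ over the segment from $z'$ to $z$. Then

$$f-f'=P(e-e')+(P-Q)(z-z')+w,\qquad |w|\le2\eta.$$

Since $B'^{-1}f'=e'-e'_+$, it follows that

$$B(e_+-e'_+)=(B-P)(e-e')-(P-Q)(z-z')-w-(B'-B)(e'-e'_+).$$

Any two values of $J_i$ on $\bar W_i$ differ by at most $4L\epsilon+\epsilon/(2\Gamma)\le5L\epsilon$. Hence $|B-P|$ and $|P-Q|$ are at most $5L\epsilon$. Corresponding iterates in block $i$ differ by at most $\delta+d\le2d$, and $u^0=u'^{\,0}$, so $|B-B'|\le2Ld+\eta$ for either choice in (3.2). Finally, $|e'-e'_+|\le2\epsilon$. Therefore

$$|e_+-e'_+|\le14\Gamma L\epsilon d+3\Gamma\eta\le\tfrac12d+3\Gamma\eta=\tfrac12\delta+6\Gamma\eta\le d.$$

This completes the induction and proves (A.3). □

For fixed $x^0$, $k\ge1$, and $1\le i\le m$, define $T_{k,i}:V\to W$ by

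$$T_{k,i}(x^*)=(x_1^k,\dots,x_i^k,x_{i+1}^*,\dots,x_m^*).$$

LEMMA A3. *Under the assumptions of Lemma A2, $T_{k,i}$ is injective and Borel, and it maps Borel sets to Borel sets. For every Borel set $Y$,*

$$\mu(T_{k,i}^{-1}(Y))\le2^n\mu(Y).$$

*Proof.* The map is a finite composition of Borel maps, and its $j$th block $\tau_j$ depends only on $\bar x_j^*$. Two solutions with the same $\bar x_{j-1}^*$ have the same iterates in the first $j-1$ blocks, so (A.3) holds in block $j$ with $\eta=0$. Thus

$$|\tau_j(u^*,z)-\tau_j(u^*,z')|\ge\tfrac12|z-z'|$$

for $j\le i$, and the same is trivially true for $j>i$. This proves injectivity. It also shows that $\tau_j(u^*,\cdot)$ has a 2-Lipschitz inverse, so that

$$\int_{V_j}\psi(\tau_j(u^*,z))\,dz\le2^{n_j}\int_{R^{n_j}}\psi(y)\,dy$$

for every Borel $\psi\ge0$. Apply this to $\int_V1_Y\circ T_{k,i}\,d\mu$ for $j=m,m-1,\dots,1$, using Tonelli's theorem. This gives the inequality. Images of Borel sets under injective Borel maps are Borel by the Lusin–Souslin theorem [11, §15.A]. □

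*Proof of Theorem 4.3(a).* The runs are well defined by Lemma A2. We show by induction on $i$ that $\int_V|e_i^k|\to0$. By (A.2),

$$|e_i^{k+1}|\le\tfrac1{15}|e_i^k|+2\Gamma\hat a_i^k,$$

so it suffices to show that $\int_Va_i^k\to0$. This is trivial for $i=1$.

Let $i\ge2$ and $\gamma>0$, and fix a countable dense set of points $v\in\Omega_i$. By Lusin's theorem, there is a compact $C\subset\bar W_{i-1}$, omitting measure less than $\gamma$, on which $F_i(\cdot,v)$ and $J_i(\cdot,v)$ are continuous for all these $v$. For $u,u'\in C$, the differences $F_i(u,\cdot)-F_i(u',\cdot)$ and $J_i(u,\cdot)-J_i(u',\cdot)$ are $2L$-Lipschitz on the bounded set $\Omega_i$, by (4.8) and (4.5). Using finite nets of points $v$, we see that $\Delta_i(u,u')\to0$ uniformly on $C$ as $|u-u'|\to0$.

By the inductive hypothesis, $u^k\to u^*$ in measure. By Lemma A3, the set of $x^*$ for which $u^k$ or $u^*$ lies outside $C$ has measure $O(\gamma)$, uniformly in $k\ge1$. Since $a_i^k\le1$, we get $\limsup_k\int_Va_i^k=O(\gamma)$, and $\gamma$ is arbitrary. □

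From now on, let $g(x)=\max_{2\le i\le m}g_i(\bar x_{i-1})$. For $\Lambda>1$, put $\Lambda_k=\Lambda^{(3/2)^k}$. Since $\log(3/2)>1/3$, we have, for $t\ge16$,

$$\#\{k\ge1:t>\Lambda_k\}\le3\log\log t+3\max\{0,-\log\log\Lambda\}. \tag{A.4}$$

This count is the source of (4.7). The next lemma is what removes the growing numbers $\Lambda_k$ from the final estimate.

LEMMA A4. *Assume (4.5), (4.6), and (4.8). Let $x^0\in V$, $k_0\ge0$, and $7\Gamma L\le A\le\Lambda_{k_0}$. Let $S=S(A,\Lambda,k_0)$ be the set of $x^*\in V$ such that*

$$\|e^{k_0}\|\le\Lambda_{k_0}^{-p},\qquad g(x^*)\le A,\qquad g(x^k)\le\max\{\Lambda_k,\Lambda_{k_0}\}\quad\text{for all }k\ge\min\{k_0,1\}.$$

*Then, for $x^*\in S$, $k\ge k_0$, and all $i$,*

$$\|e^k\|\le\Lambda_k^{-p},\qquad\|\bar e_i^{k+1}\|\le\Lambda_k^{-p/2}\|\bar e_i^k\|. \tag{A.5}$$

*Moreover, for $i<m$, let*

$$E_{k,i}=\{x^*\in S:\ a_{i+1}^k>3A\|\bar e_i^k\|^\theta\}.$$

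*For fixed $i$, the sets $T_{k,i}(E_{k,i})$, $k\ge\max\{k_0,1\}$, are pairwise disjoint subsets of $\{g>A\}$.*

*Proof.* Suppose that the first inequality in (A.5) holds for some $k\ge k_0$. By (4.6), Lemma A1 applies with $K=\Lambda_{k+1}=\Lambda_k^{3/2}$ and gives

$$\|\bar e_i^{k+1}\|\le\Lambda_k^{3N/2-p}\|\bar e_i^k\|.$$

Since $p\ge3N$, the second inequality follows. Its case $i=m$ gives the first inequality for $k+1$. This proves (A.5).

Next consider two solutions in $S$, and let $\rho_i=\|\bar x_i^*-\bar x_i'^*\|$. We claim that, for $k\ge k_0$,

$$\|\bar x_i^l-\bar x_i'^{\,l}\|\le\Lambda_k^{2i}\rho_i,\qquad 1\le l\le k. \tag{A.6}$$

For $i=1$ this follows from (A.3). If it holds for $i-1$, then (4.6) gives $\eta\le\Lambda_k^{2i-1}\rho_{i-1}^\theta$ in (A.3). Since $\Lambda_k\ge7\Gamma$,

$$\|\bar x_i^l-\bar x_i'^{\,l}\|\le\tfrac32|z-z'|+\big(6\Gamma\Lambda_k^{2i-1}+\Lambda_k^{2i-2}\big)\rho_{i-1}^\theta\le\Lambda_k^{2i}\rho_i,$$

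and the claim is proved.

If $x^*\in E_{k,i}$, then $g_{i+1}(\bar x_i^k)>A$ by (4.6), and so $T_{k,i}(x^*)\in\{g>A\}$.

For disjointness, suppose that $x^*,x'^*\in S$ and

$$\bar x_i^k=\bar x_i'^{\,k'}=y,\qquad k'>k\ge\max\{k_0,1\}.$$

It is enough to show that $x^*\notin E_{k,i}$. Put $s=\|y-\bar x_i^*\|$ and $s'=\|y-\bar x_i'^*\|$, so that $\rho_i\le s+s'$. By (A.6) and $2i\le N$,

$$\|\bar e_i'^{\,k}\|\le\|\bar x_i'^{\,k}-y\|+s'\le\Lambda_k^N(s+2s').$$

Applying (A.5) to the second run, we obtain

$$s'=\|\bar e_i'^{\,k'}\|\le\Lambda_k^{-p/2}\|\bar e_i'^{\,k}\|\le\Lambda_k^{N-p/2}(s+2s').$$

Now $\Lambda_k^{N-p/2}\le\Lambda_k^{-N/\theta}\le\frac14\Lambda_k^{-1/\theta}$, and therefore $s'\le\Lambda_k^{-1/\theta}s$. Thus $y$ is much closer to the second solution than to the first, and we estimate the coupling by passing through the second solution:

$$a_{i+1}^k\le\Delta_{i+1}(y,\bar x_i'^*)+\Delta_{i+1}(\bar x_i'^*,\bar x_i^*)\le\Lambda_k(s')^\theta+A(s+s')^\theta\le3As^\theta.$$

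Hence $x^*\notin E_{k,i}$. □

*Proof of Theorem 4.3(b).* By Lemma A3, (A.4), and (4.7), for each $\Lambda>1$ we have

$$\sum_{k\ge1}\mu\{x^*\in V:g(x^k)>\Lambda_k\}\le2^n\int_W\#\{k\ge1:g>\Lambda_k\}\,d\mu<\infty.$$

Apply the Borel–Cantelli lemma for each rational $\Lambda>1$, and apply Lemma A3 to the null set $\{g=\infty\}$. We find that, for almost every $x^*$,

$$g(x^*)<\infty,\qquad g(x^k)<\infty\ \ (k\ge1),\qquad\log g(x^k)=o\big((3/2)^k\big). \tag{A.7}$$

Fix such an $x^*$. Call a nonnegative sequence *fast* if it is at most $\exp(-\sigma(3/2)^k)$ for some $\sigma>0$ and all large $k$. We show by induction on $i$ that $\|\bar e_i^k\|$ is fast.

The sequence $\hat a_i^k$ is fast. For $i=1$ it is zero, and for $i>1$ this follows from the inductive hypothesis, (4.6), and (A.7). By Lemma A2, the numbers $s_k=4\Gamma L|e_i^k|$ satisfy

$$s_k\le\tfrac12,\qquad s_{k+1}\le\max\{s_k^2,\ 16\Gamma^2L\hat a_i^k\}.$$

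Choose $k_1$ and $\sigma>0$ so that the second entry is at most $\exp(-\sigma(3/2)^{k+1})$ for $k\ge k_1$. Decrease $\sigma$ until $\exp(-\sigma(3/2)^{k_1})\ge\frac12$. Induction on $k$ gives $s_k\le\exp(-\sigma(3/2)^k)$ for $k\ge k_1$. So $|e_i^k|$ is fast, and hence so is $\|\bar e_i^k\|$.

It follows that, for some rational $\Lambda>1$, both $\|e^k\|\le\Lambda_k^{-p}$ and $g(x^k)\le\Lambda_k$ hold for all large $k$. Take an integer $A\ge\max\{7\Gamma L,g(x^*)\}$. Then take $k_0\ge1$ so large that both inequalities hold from $k_0$ on, and that $\Lambda_{k_0}$ exceeds $A$ and the finitely many values $g(x^k)>\Lambda_k$ with $k\ge1$. We have $x^*\in S(A,\Lambda,k_0)$. Thus countably many of the sets in Lemma A4 cover almost all of $V$.

On each of these sets, Lemmas A3 and A4 give

$$\sum_{k\ge k_0}\mu(E_{k,i})\le2^n\sum_{k\ge k_0}\mu(T_{k,i}(E_{k,i}))\le2^n\mu(W)<\infty.$$

So almost every $x^*\in S$ belongs to only finitely many $E_{k,i}$. For such an $x^*$ the run converges, and Lemma A1 gives (4.2) with $c=(3A)^N$ for all large $k$. The finitely many remaining inequalities hold after $c$ is increased, because $\bar e_i^k=0$ forces all later errors in the first $i$ blocks to vanish. □

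*Proof of Theorem 4.4.* Replace each $g_i$ by $2g_i$. Then (4.7) still holds, and $F$ satisfies (4.6) with $g_i/2$.

The linear map that multiplies each $x_i$ by $t^{\theta^{i-m}}$ multiplies $\|x\|$ by $t$. So $\mu(U_{2r})/\mu(U_r)$ is constant, and $\mu$ is a doubling measure for our metric. For such measures, the averages of an integrable function over shrinking balls converge almost everywhere to its value [10, Theorem 1.8]. Apply this to $1_{\{g>A\}}\log\log g$ for each integer $A$. For almost every $x^0$ we obtain an integer $A\ge\max\{14\Gamma L,g(x^0)\}$ such that

$$I(r):=\int_{U_{2r}\cap\{g>A\}}\log\log g\,d\mu=o(\mu(U_r)). \tag{A.8}$$

Fix such an $x^0$ and $A$.

We first cut off the large jumps. Choose $\epsilon\le1/(60\Gamma L)$ so that the ball of radius $2\epsilon$ about each $x_i^0$ lies in $\Omega_i$, and let $\beta=\epsilon/(8\Gamma)$. Put $\tilde F_1=F_1$ and, for $i\ge2$,

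$$\tilde F_i(u,v)=F_i(u^0,v)+\lambda_i(u)\big(F_i(u,v)-F_i(u^0,v)\big),\qquad\lambda_i(u)=\min\Big\{1,\frac\beta{\Delta_i(u,u^0)}\Big\},$$

where $\beta/0=\infty$ and $\beta/\infty=0$.

Each $\tilde F_i(u,\cdot)$ is a convex combination of $F_i(u,\cdot)$ and $F_i(u^0,\cdot)$, so (4.5) holds. Its Jacobian is within $\beta\le1/(2\Gamma)$ of $J_i(u^0,\cdot)$, so (4.3) holds with $2\Gamma$. The radial retraction of a normed space onto a ball is 2-Lipschitz, so (4.6) holds with $g_i$. Finally, $\tilde\Delta_i\le2\beta$, so (4.8) holds with $2\Gamma$, $\hat x=x^0$, and $\epsilon_i=\epsilon$.

We now apply the lemmas to $\tilde F$. Let $r$ be so small that $U_{2r}\subset V$ and $\Lambda:=r^{-1/p}\ge\max\{A,2/\beta\}$. Let $S=S(A,\Lambda,0)$, which is a subset of $U_r$.

Suppose that $x^*\in U_r\setminus S$ and $g(x^*)\le A$. Take the least $k\ge1$, and then the least $i$, for which $g_{i+1}(\bar x_i^k)>\Lambda_k$. The proof of (A.5) applies to the sweeps before sweep $k-1$. By Lemma A1 with $j=i$, it also applies to the first $i$ blocks of sweep $k-1$. Hence $\|\bar e_i^k\|\le\|\bar e_i^0\|$, and

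$$\|T_{k,i}(x^*)-x^*\|=\|\bar e_i^k\|^{\theta^{m-i}}\le\|\bar e_i^0\|^{\theta^{m-i}}\le\|e^0\|\le r. \tag{A.9}$$

So $T_{k,i}(x^*)\in U_{2r}\cap\{g>\Lambda_k\}$. Sum over $k$ and $i$, using Lemma A3 and (A.4), and add the points with $g(x^*)>A$. This gives

$$\mu(U_r\setminus S)\le(1+3m2^n)I(r).$$

On $S$, (A.9) holds for all $k\ge1$ and all $i$. Lemmas A3 and A4 therefore give

$$\sum_{i<m}\sum_{k\ge1}\mu(E_{k,i})\le m2^n\mu(U_{2r}\cap\{g>A\})\le m2^nI(r).$$

The sets $E_{0,i}$ are empty because $g(x^0)\le A$. By (A.8), all but a fraction $o(1)$ of $U_r$ lies in $S$ and in no $E_{k,i}$. For these $x^*$, (A.5) and Lemma A1 show that the run for $\tilde F$ has order $q+1$ with constant $(3A)^N$.

It remains to return to $F$. For $x^*\in S$, (4.6) for the original system and (A.5) give

$$\Delta_i(u^k,u^*)\le\Lambda_k^{1-p\theta}\le1/\Lambda\le\beta/2\qquad\text{for all }k\ge0.$$

Hence $\Delta_i(u^*,u^0)\le\beta$ and $\Delta_i(u^k,u^0)\le\beta$, so $\lambda_i=1$ at $u^*$ and at every $u^k$. It follows that $\tilde F(x^*)=F(x^*)$ and that the two systems generate the same iterates. □

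It is classical that $\varphi(x+h_k)$ can fail to converge to $\varphi(x)$ on a set of positive measure when $\varphi$ is only bounded and measurable. Bourgain [3] shows that even the averages can fail. We need a version in which the Lipschitz constants are controlled.

*Proof of Theorem 4.5.* We use (5.1) with a random $\varphi$. For $j\ge1$, choose $t_j\ge16$ so that

$$\ell_j:=\log\log t_j\ge4^j(1+\Phi(t_j)).$$

Let $C_j$ consist of $M_j=\lceil2^jt_j/\ell_j\rceil$ independent points, uniformly distributed in $[-1,1]$. Define

$$\psi_j(u)=\max\{0,\,1-t_j\operatorname{dist}(u,C_j)\},\qquad\varphi=\sup_j\psi_j,$$

$$g_2(u)=\sup\big(\{16\}\cup\{t_j:\psi_j(u)>0\}\big).$$

Each $\psi_j$ is $t_j$-Lipschitz, and $\psi_j(u)\ne\psi_j(u')$ implies $t_j\le\max\{g_2(u),g_2(u')\}$. This proves (4.6) for $\theta=1$. It then holds for every $\theta$, since $|u-u'|\le1$.

For every choice of the points,

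$$\mu\{\psi_j>0\}\le\frac{2M_j}{t_j}\le\frac{2^{j+2}}{\ell_j}\le\frac{2^{2-j}}{1+\Phi(t_j)}.$$

So at almost every $u$ only finitely many $\psi_j$ are positive. Hence $g_2<\infty$ almost everywhere and $\int\Phi(g_2)\,d\mu\le\Phi(16)+4$. Also $\varphi<1$ almost everywhere, since $\psi_j=1$ only on $C_j$.

Now fix $q$ and $x^0,x^*\in V$ with $h_0\ne0$. The sequence $x_1^k$ does not depend on $\varphi$. Let $\kappa_j=\lfloor\ell_j/(4\log(q+1))\rfloor$, so that $(q+1)^{2\kappa_j}\le(\log t_j)^{1/2}$. By (5.2) and $|h_{k+1}|\le|h_k|/20$, the $\kappa_j$ points $x_1^k$ with $\kappa_j<k\le2\kappa_j$ are separated by at least

$$\tfrac12(|h_0|/3)^{(\log t_j)^{1/2}},$$

which exceeds $2/t_j$ for large $j$. The intervals of radius $1/(jt_j)$ about these points are then disjoint and lie in $[-1,1]$. The probability that $C_j$ misses all of them is

$$\Big(1-\frac{\kappa_j}{jt_j}\Big)^{M_j}\le\exp\Big(-\frac{2^j\kappa_j}{j\ell_j}\Big).$$

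This is summable in $j$, because $\kappa_j/\ell_j$ has a positive limit. So, with probability one, for all large $j$ there is a $k>\kappa_j$ with $\varphi(x_1^k)\ge1-1/j$. In that event, $\limsup_k\varphi(x_1^k)=1$.

By Fubini's theorem, there is one choice of the sets $C_j$ for which this holds for every $q$ and almost every $(x^0,x^*)\in V\times V$. For that choice, (5.3) gives

$$\limsup_{k\to\infty}|x_2^k-x_2^*|\ge\tfrac1{240}\big(1-\varphi(x_1^*)\big)>0$$

for almost every pair. The solution is unique because $F_1$ is strictly increasing on $\Omega_1$. □
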